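# Label Noise Decides Whether Strong Model Collapse Is Avoidable: Minimax Limits of Mixed Training in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zou (2026) showed that least-squares SGD on shuffled real and synthetic data stalls at excess risk of order $p^2\|\delta\|_H^2$, where $p$ is the synthetic fraction and $\delta$ is the teacher's mismatch. Their remedy orders the samples by source, which requires knowing each sample's source. We determine how far any algorithm can lower the floor without this knowledge, in the worst case under their moment and noise assumptions.

The answer depends on the real and synthetic noise variances $\sigma_1^2,\sigma_2^2$, neither of which appears in the least-squares floor. With $T$ samples, $p<1/2$, $\|\delta\|_H\le\rho$ and eigenvalues $i^{-a}$, there are three regimes.

- If $\sigma_2<\sigma_1$, every algorithm collapses. The optimal floor is of order $p^2\min\{s^2,\rho^8/s^6\}$, where $s^2=\sigma_1^2-\sigma_2^2$.
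- If $\sigma_2=\sigma_1$, the optimal risk is of order $p^2\min\{\rho^2,\sigma_1^2/\log T\}$.
- If $\sigma_2>\sigma_1$, the optimal risk is $T^{-\vartheta}$ up to logarithms, where $1/\vartheta=a/(a-1)+\sigma_1^2/(\sigma_2^2-\sigma_1^2)$. This holds for every $p<1$.

The lower bounds rest on a construction in which one well-specified linear teacher imitates a covariate-dependent adversary. The main algorithm is one-pass SGD with corrected labels.

## 1 Introduction

Training corpora increasingly contain model-generated examples, often with no record of which examples these are. Dohmatob et al. (2025) found that a fixed synthetic fraction can keep the test error bounded away from its optimum however much data is collected. They called this *strong model collapse*.

Li and Zou (2026) established the phenomenon for one-pass SGD in high-dimensional linear regression. Both last-iterate and averaged SGD reach a floor of order $p^2\|\delta\|_H^2$ on the shuffled data, and they attribute the floor to the mixing itself. Training on synthetic data first and real data second removes it.

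That comparison changes two things, because the two-stage learner has both a better order and knowledge of the sources. This leaves a basic question: *what is the smallest risk achievable from the shuffled data alone?*

We answer it in the minimax sense. Our contributions are as follows.

- In Section 4.1, we show that synthetic labels cleaner than the real ones force a floor on every learner. We determine it up to constants. For small mismatch, it scales with the eighth power of the mismatch.
- In Section 4.2, we show that at equal noise levels the floor can be removed, but only at rate $1/\log T$. The floor of Li and Zou remains optimal for exponentially many samples.
- In Section 4.3, we show that any excess of synthetic noise restores a power law, even when most samples are synthetic. We find its exact exponent.

**Notations.** We write $\|w\|_H^2=w^\top Hw$, and $\|\cdot\|_q$ for $L^q$ norms. The variable $Z$ is an independent standard Gaussian, $\phi_\sigma$ is the $N(0,\sigma^2)$ density, and $P\wedge Q$ is the minimum of two measures. The symbols $\lesssim,\gtrsim,c,C$ involve constants whose dependence is specified in each result.

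## 2 Related Work

**Synthetic data and model collapse.** The floors of Dohmatob et al. (2025) and Li and Zou (2026) concern particular least-squares procedures. Learning without source information has also been studied for recursive distribution estimation (Kanabar and Gastpar, 2026), and for mean estimation and PAC learning (Amin et al., 2026). Our model is a two-component mixed regression. For that problem, Chen, Yi and Caramanis (2014) give polynomial minimax rates in finite dimension, with lower bounds under Gaussian design. Dimension-free rates under moment assumptions turn out to be very different.

**Contaminated responses.** The two-point argument for a contamination floor is classical (Huber, 1964; Chen, Gao and Ren, 2018). Two recent results are closest to ours.

- Kotekal and Gao (2024) obtain squared error of order $p^2\sigma^2/\log T$ for a scalar Gaussian mean when a fixed fraction $p$ of samples is arbitrarily shifted. Diakonikolas, Iakovidis, Kane and Liu (2026) treat general base distributions.
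- Diakonikolas, Gao, Kane, Pensia and Xie (2026) obtain a logarithmic rate for finite-dimensional Gaussian-design regression with arbitrarily contaminated responses. Their estimator exploits the tails of the covariates.

These lower bounds let an adversary choose the contaminating law. Here the contaminated labels must come from one linear function of the observed features. Lemma C.1 bridges this gap. The logarithm in Theorem 2 then has the same Fourier origin as in Kotekal and Gao. To our knowledge, the reduction, the eighth-power floor and the exponent $\vartheta$ are new.

**Techniques.** Isolating a Gaussian component at high frequency is an idea of Jin and Cai (2007). Cai and Jin (2010) discuss how smoother contamination gives faster scalar rates. We also use corrected scores (Stefanski, 1989), iteration on modified residuals (Huber, 1981), and a variant of regression depth (Rousseeuw and Hubert, 1999). Hiding a non-Gaussian variable in a random direction follows Diakonikolas, Kane and Stewart (2017). Our version is information-theoretic and works even if the hidden values are revealed.

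## 3 Preliminaries

**Problem setup.** Real data ($\ell=1$) and synthetic data ($\ell=2$) share a covariate law $\mathcal D$ on $\ell^2$. We use the moment and noise assumptions of Li and Zou, with a power-law spectrum and explicit bounds on the parameters.

**Assumption 1 (Covariance and target).** $\mathbb E[xx^\top]=H=\mathrm{diag}(\lambda_i)$ with $\lambda_i=i^{-a}$ and $a>1$. Moreover, $w_1^*\in\mathcal W:=\{w:|w_i|\le1\text{ for all }i\}$.

The set $\mathcal W$ is a worst-case counterpart of their isotropic prior. It is totally bounded in $\|\cdot\|_H$. Whenever $\|w\|_H<\infty$, we define $\langle x,w\rangle$ as an $L^2$ limit.

**Assumption 2 (Fourth moments).** For every PSD matrix $A$,
$$HAH+\beta\,\mathrm{tr}(HA)H\preceq\mathbb E[xx^\top Axx^\top]\preceq\alpha\,\mathrm{tr}(HA)H .$$
We fix any $\alpha\ge144$ and $0<\beta\le1/180$.

**Assumption 3 (Well-specified sources).** Source $\ell$ has labels $y=\langle x,w_\ell^*\rangle+\sigma_\ell Z$, with $0<\sigma_1\le1$ and $\sigma_2\ge0$. The mismatch $\delta=w_2^*-w_1^*$ satisfies $\|\delta\|_H\le\rho$, where $\rho>0$.

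Throughout, $s:=|\sigma_1^2-\sigma_2^2|^{1/2}$.

**Training protocol.** The learner receives $M=pT$ synthetic and $N=(1-p)T$ real samples in uniformly random order, where $M,N$ are positive integers. It knows $H,\alpha,\beta,p,\rho,\sigma_1,\sigma_2$, but not the source of any sample. Define
$$\mathfrak R_T:=\inf_{\hat w}\ \sup_{(\mathcal D,w_1^*,\delta)}\ \tfrac12\,\mathbb E\|\hat w-w_1^*\|_H^2 .$$
The infimum is over all randomized learners, and the supremum is over instances satisfying Assumptions 1–3.

**SGD iteration.** A round of *relabelled SGD* takes an anchor $\tilde w\in\mathcal W$, a bounded function $\psi$, and $n$ fresh samples. Starting from $w^{(0)}=0$, it computes
$$\tilde y_t=\langle x_t,\tilde w\rangle+\psi\big(y_t-\langle x_t,\tilde w\rangle\big),\qquad w^{(t)}=w^{(t-1)}+\gamma\big(\tilde y_t-\langle x_t,w^{(t-1)}\rangle\big)x_t,$$
where
$$\gamma=\frac1{4\alpha\,\mathrm{tr}(H)V},\qquad V=\big(\|\psi\|_\infty+2\alpha^{1/4}\sqrt{\mathrm{tr}H}\big)^2 .$$
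The next anchor is the average of $w^{(1)},\dots,w^{(n)}$, clipped coordinatewise to $[-1,1]$. We run $J=\lceil\log^2T\rceil$ rounds with $n=\lfloor T/(4J)\rfloor$ and output the last anchor. No sample is reused.

## 4 Main Results

Fix $p_0<1/2$. In Theorems 1 and 2, the lower-bound constants are absolute. The upper-bound constants depend only on $\alpha$ and $p_0$. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 4.1 Cleaner synthetic labels

**Theorem 1 (The optimal floor).** *Suppose $\sigma_2<\sigma_1$. For every $p$ and $T$,*
$$\mathfrak R_T\gtrsim p^2\min\Big\{s^2,\frac{\rho^8}{s^6}\Big\}.$$
*If $p\le p_0$, then also*
$$\limsup_{T\to\infty}\mathfrak R_T\lesssim p^2\min\Big\{s^2,\frac{\rho^8}{s^6}\Big\}.$$

**Interpretation.** No choice of loss, optimizer, data filter or number of epochs removes this floor. The regime includes distillation from a deterministic teacher, where $\sigma_2=0$.

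The least-squares floor $p^2\rho^2$ has the optimal order exactly when $\rho$ is comparable to $s$. A larger mismatch does no further damage. A smaller mismatch can imitate the missing noise only on an event of probability about $(\rho/s)^4$, because its fourth moment is bounded. The undetectable displacement of the target is then about $ps(\rho/s)^4$, which explains the eighth power.

### 4.2 Equally noisy labels

**Theorem 2 (Logarithmic recovery).** *Suppose $\sigma_1=\sigma_2=\sigma$. For every $p$ and $T$,*
$$\mathfrak R_T\gtrsim p^2\min\Big\{\rho^2,\frac{\sigma^2}{\log T}\Big\}.$$
*If $p\le p_0$ and $T\ge T_0(a,\alpha,\sigma,p_0)$, relabelled SGD achieves, on every instance,*
$$\mathbb E\|\hat w-w_1^*\|_H^2\lesssim p^2\min\Big\{\rho^2,\frac{\sigma^2}{\log T}\Big\}+T^{-\frac{a-1}{2a}}.$$

**Interpretation.** Mixing alone does not force collapse, since a one-pass method is consistent on the same shuffled data. However, no learner improves on $p^2\rho^2$ by more than a constant factor while $T\le\exp(\sigma^2/\rho^2)$. By comparison, a learner that knows the sources achieves $O(N^{-(a-1)/a})$ by discarding the synthetic data (Lemma B.1).

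The hard mismatch is supported on the first $d_T=O(T^2)$ coordinates, so the loss also survives a weak source condition. Suppose we require $\sum_{i\ge j}\lambda_i\delta_i^2\le j^{1-b}$ for all $j$, with $b>1$. Taking $\rho^2=d_T^{1-b}$ gives a lower bound of order $p^2T^{-2(b-1)}$ for large $T$. This is polynomially worse than the real-only rate when $b<1+(a-1)/(2a)$.

### 4.3 Noisier synthetic labels

**Theorem 3 (The optimal scaling law).** *Suppose $\sigma_2>\sigma_1$, and fix any $p\in(0,1)$. Define $\vartheta$ by*
$$\frac1\vartheta=\frac a{a-1}+\frac{\sigma_1^2}{\sigma_2^2-\sigma_1^2}.$$
*For all large $T$,*
$$T^{-\vartheta}(\log T)^{-C}\lesssim\mathfrak R_T\lesssim T^{-\vartheta}(\log T)^6,$$
*with constants depending on the fixed parameters but not on $T$. Relabelled SGD attains the upper bound, with its first anchor selected from a finite set independent of $T$.*

**Interpretation.** Reaching risk $\epsilon$ takes $\epsilon^{-1/\vartheta}$ samples, up to logarithms. This is the real-only cost $\epsilon^{-a/(a-1)}$ multiplied by
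$$\epsilon^{-\sigma_1^2/(\sigma_2^2-\sigma_1^2)}.$$
The exponent of this extra factor does not depend on the spectrum, the synthetic fraction or the teacher's quality. For example, $a=2$ and $\sigma_2^2=2\sigma_1^2$ give $\vartheta=1/3$, against $1/2$ with known sources.

The finite-sample bounds of Li and Zou worsen as $\sigma_2$ grows. The optimal exponent improves, because excess noise acts as a watermark on the synthetic labels.

Together, the three theorems give an exact criterion.

**Corollary 4 (When collapse is unavoidable).** *Fix $p\in(0,1/2)$. Then $\mathfrak R_T\to0$ if and only if $\sigma_2\ge\sigma_1$. The convergence is polynomial if and only if $\sigma_2>\sigma_1$.*

## 5 Conclusion

We characterized how far mixed training can be improved when the sources are unknown. The sign of $\sigma_2-\sigma_1$ separates a permanent floor, logarithmic recovery and a power law.

**Limitations.** The lower bounds are worst-case statements. Their instances have non-Gaussian covariates and depend on $T$. They do not assert a floor for one fixed instance as $T\to\infty$, and they do not cover the Gaussian sketch model. The upper bounds use Gaussian noise with known variances and a known $H$. The finite nets in Appendices B.3 and B.4 can be large. Theorem 3 leaves a polylogarithmic gap.

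## Appendix A: Technical Preliminaries

In the *i.i.d. protocol*, each sample is independently synthetic with probability $p$.

**Lemma A.1 (Comparison of protocols).** *The law of the shuffled data is at most $T+1$ times its law under the i.i.d. protocol. For the first $\lfloor T/2\rfloor$ samples, the factor is an absolute constant.*

*Proof.* The shuffled protocol is the i.i.d. protocol conditioned on having $M$ synthetic samples. Since $M$ is a mode of $\mathrm{Bin}(T,p)$, this event has probability at least $1/(T+1)$.

For the first $t\le T/2$ source indicators, with sum $j$, the likelihood ratio is
$$\frac{\Pr(\mathrm{Bin}(T-t,p)=M-j)}{\Pr(\mathrm{Bin}(T,p)=M)}.$$
By Stirling's formula, the numerator is at most $C(Tp(1-p))^{-1/2}$ and the denominator is at least $c(Tp(1-p))^{-1/2}$. ∎

**Lemma A.2 (Small-ball bound).** *For every nondecreasing $G\ge0$,*
$$\mathbb E\,G(|\langle x,w\rangle|)\ge\frac{G(\|w\|_H/2)}{2\alpha}.$$

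*Proof.* Assumption 2 gives $\mathbb E\langle x,w\rangle^4\le\alpha\|w\|_H^4$. Apply the Paley–Zygmund inequality to $\langle x,w\rangle^2$. ∎

**Lemma A.3 (Deconvolution).** *Let $f(v)=\int_0^LB(\omega)\frac{\sin\omega v}{\omega}\,d\omega$, where $B$ is continuous and piecewise linear with $B(L)=0$. For $A\ge0$, set*
$$f^{[A]}(v)=\int_0^LB(\omega)e^{A^2\omega^2/2}\,\frac{\sin\omega v}\omega\,d\omega .$$
*Then $\mathbb Ef^{[A]}(v+AZ)=f(v)$ and $\|f^{[A]}\|_\infty\le C_Be^{A^2L^2/2}$.*

*Proof.* The identity follows from $\mathbb E\sin\omega(v+AZ)=e^{-A^2\omega^2/2}\sin\omega v$. For the bound, integrate by parts. The primitive $\int_0^\omega\sin(tv)\,dt/t$ has absolute value at most $2$, and $B(\omega)e^{A^2\omega^2/2}$ has total variation at most $C_Be^{A^2L^2/2}$. ∎

We apply this lemma to
$$\varphi(v)=\int_0^v\frac{\sin^2(t/2)}{(t/2)^2}\,dt,\qquad\varphi_0(v)=\int_0^v\varphi'(t)\sin^4t\,dt .$$
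For $\varphi$, take $L=1$ and $B(\omega)=2(1-\omega)$. Expanding $\sin^4t$ in cosines shows that $\varphi_0$ has the required form with $L=5$. Both functions are odd, strictly increasing and 1-Lipschitz. Moreover, $\varphi(\infty)=\pi$ and $|\varphi_0(v)|\le\pi v^4$.

## Appendix B: Upper Bound Analysis

Relabelled SGD uses at most the first half of the data. By Lemma A.1, we may analyze it under the i.i.d. protocol at the cost of a constant factor.

### B.1 One round of SGD

**Lemma B.1.** *Let $(x_t,\tilde y_t)$ be i.i.d., with $\tilde y=\langle x,w_1^*\rangle+\xi$, $\mathbb E\xi^4\le V^2$ and $1\le V\le n$. Run $n$ steps of SGD from zero with $\gamma=1/(4\alpha\,\mathrm{tr}(H)V)$. The average iterate satisfies*
$$\|\bar w-w_1^*\|_H\le\|\mathbb E[\xi\mid x]\|_2+\Xi,$$
*where $\Xi\ge0$ and $\mathbb E\,\Xi^2\le C_{a,\alpha}(V/n)^{1-1/a}$.*

*Proof.* Put $\mu_i=\mathbb E[\xi x_i]/\lambda_i$. Bessel's inequality gives $\|\mu\|_H\le\|\mathbb E[\xi\mid x]\|_2\le\sqrt V$. The recursion is
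$$w^{(t)}=(I-\gamma H)w^{(t-1)}+\gamma H(w_1^*+\mu)+\gamma\varepsilon_t,$$
where the $\varepsilon_t$ are martingale differences.

Let $S=\max_{t\le n}\mathbb E\|w^{(t)}-w_1^*\|_H^2$, which is finite by Assumption 2. That assumption and Cauchy–Schwarz give
$$\mathbb E\varepsilon_{t,i}^2\le2\alpha\lambda_i(V+S).$$
Summing a geometric series, $\mathrm{Var}(w_i^{(t)})\le2\alpha\gamma(V+S)$. Also $\|\mathbb Ew^{(t)}-w_1^*\|_H\le\|w_1^*\|_H+\|\mu\|_H$. Hence $S\le CV+(V+S)/2$, so $S\lesssim V$.

The coefficient of $\varepsilon_{t,i}$ in $\bar w_i$ lies between $0$ and $\min\{\gamma,1/(n\lambda_i)\}$. Therefore
$$\mathbb E\|\bar w-\mathbb E\bar w\|_H^2\lesssim\frac Vn\sum_i\min\{1,(n\gamma\lambda_i)^2\}\lesssim(V/n)^{1-1/a}.$$

Finally, $\mathbb E\bar w_i=(1-\pi_i)(w_{1,i}^*+\mu_i)$ with $0\le\pi_i\le\min\{1,1/(n\gamma\lambda_i)\}$. Thus
$$\|\mathbb E\bar w-w_1^*\|_H\le\|\mu\|_H+\Big(\sum_i\lambda_i\pi_i^2\Big)^{1/2},\qquad\sum_i\lambda_i\pi_i^2\lesssim(V/n)^{1-1/a}.$$
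Take $\Xi=\|\bar w-\mathbb E\bar w\|_H+(\sum_i\lambda_i\pi_i^2)^{1/2}$. ∎

Apply the lemma to round $j$, conditionally on its anchor $\tilde w_j$. Write $u=\langle x,w_1^*-\tilde w_j\rangle$. Then $\xi=\psi(y-\langle x,\tilde w_j\rangle)-u$, and the choice of $V$ in Section 3 ensures $\mathbb E\xi^4\le V^2$. Clipping cannot increase the error, so
$$\|\tilde w_{j+1}-w_1^*\|_H\le\|u-\Psi\|_2+\Xi_j,\tag{1}$$
where
$$\Psi=(1-p)\,\mathbb E_Z\psi(u+\sigma_1Z)+p\,\mathbb E_Z\psi\big(u+\langle x,\delta\rangle+\sigma_2Z\big).$$

### B.2 Upper bound in Theorem 2

**Lemma B.2.** *Suppose $\sigma_2\le\sigma_1$ and $p\le p_0$. Let $\tau=1/s$ if $s>0$, and $\tau=\sqrt{\log T}/(2\sigma_1)$ if $s=0$. Start from $\tilde w_0=0$ and use*
$$\psi(r)=\frac h\tau\,\varphi^{[\sigma_2\tau]}(\tau r),$$
*where $h=h(p_0)>0$ is small. For $T\ge T_0(a,\alpha,\sigma_1,\sigma_2,p_0)$,*
$$\mathbb E\|\tilde w_J-w_1^*\|_H^2\le C_{\alpha,p_0}\Big(p^2\min\{\rho^2,\tau^{-2}\}+T^{-\frac{a-1}{2a}}\Big).$$

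*Proof.* Put $v=\tau u$ and $D=\tau\langle x,\delta\rangle$. By Lemma A.3, $\tau\Psi=hF$, where
$$F=(1-p)\bar\varphi(v)+p\,\varphi(v+D),\qquad\bar\varphi(v)=\mathbb E\varphi(v+\tau sZ).$$
Here $\tau s\in\{0,1\}$. In both cases, $\bar\varphi$ is odd, increasing and 1-Lipschitz, with $\bar\varphi'(0)>0$ and $\bar\varphi(\infty)=\pi$.

Let $B=|\varphi(D)|\le\min\{\pi,|D|\}$ and $G(v)=\min\{v^2,|v|\}$. Monotonicity of $\varphi$ gives
$$vF\ge(1-p)v\bar\varphi(v)-p|v|B.$$
Choose $v_0$ with $(1-p_0)\bar\varphi(v_0)>p_0\pi$. For $|v|\ge v_0$, the right side is at least $c|v|$. For $|v|\le v_0$, it is at least $2cv^2-p|v|B\ge cv^2-Cp^2B^2$. Hence
$$vF\ge cG(v)-Cp^2B^2 .$$
Also $|F|\le\min\{|v|,2\pi\}+pB$, so $F^2\le4\pi G(v)+2p^2B^2$. For small $h$, these bounds give
$$(v-hF)^2\le v^2-c'G(v)+Cp^2B^2 .$$

Set $e_j=\tau\|\tilde w_j-w_1^*\|_H$ and $q=p\min\{1,\tau\rho\}$. By (1) and Lemma A.2, for some $c_1\in(0,1)$,
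$$e_{j+1}\le\big(e_j^2-c_1G(e_j)+Cq^2\big)^{1/2}+\tau\Xi_j .$$
Let $g(e)=e-(c_1/4)\min\{e,1\}$. Since $q\le1$, for large $C'$ the condition $e_j\ge C'q$ implies $Cq^2\le c_1G(e_j)/2$. In that case the square root is at most $g(e_j)$. Otherwise it is at most $C''q$.

The map $g$ is increasing and 1-Lipschitz, and $g(e)\le e$. Induction therefore gives
$$e_J\le\max\{g^{\circ J}(e_0),\,C''q\}+\tau\sum_{j<J}\Xi_j .$$
Since $e_0=O(\sqrt{\log T})$ and $J\ge\log^2T$, we have $g^{\circ J}(e_0)\le1/T$ for large $T$. Lemma A.3 gives $V=O(T^{1/4})$. Hence, for large $T$,
$$\mathbb E\Big(\sum_j\Xi_j\Big)^2\le CJ^2(V/n)^{1-1/a}\le T^{-\frac{a-1}{2a}}.$$
Square the bound on $e_J$ and divide by $\tau^2$. ∎

The case $s=0$ is the upper bound in Theorem 2.

### B.3 Upper bound in Theorem 1

Let $c_\alpha>0$ be a small constant. If $\rho\ge c_\alpha s$, Lemma B.2 already gives the claim. Suppose $\rho<c_\alpha s$.

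Fix a small $\epsilon>0$ and a finite $\epsilon s$-net $\mathcal N\subset\mathcal W$ in $\|\cdot\|_H$. Let $w^\circ\in\mathcal N$ be nearest to $w_1^*$. Define
$$S(w,w')=\frac1T\sum_{t=1}^T\varphi_0^{[\sigma_2/s]}\Big(\frac{y_t-\langle x_t,w\rangle}s\Big)\,\mathrm{sign}\langle x_t,w'-w\rangle,$$
and choose
$$\hat w\in\arg\min_{w\in\mathcal N}\max_{w'\in\mathcal N}S(w,w').$$
The summands are bounded and, before shuffling, independent. By Hoeffding's inequality, all these statistics are within $\epsilon$ of their means with probability $1-o(1)$, uniformly over instances. We work on this event.

Put $v=\langle x,w^\circ-w\rangle/s$, $D=\langle x,\delta\rangle/s$ and $\bar\varphi_0(v)=\mathbb E\varphi_0(v+Z)$. By Lemma A.3 and the Lipschitz property, $S(w,w')$ is within $2\epsilon$ of
$$\mathbb E\Big[\big((1-p)\bar\varphi_0(v)+p\,\varphi_0(v+D)\big)\,\mathrm{sign}\langle x,w'-w\rangle\Big].$$

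Let $q=p\,\mathbb E|\varphi_0(D)|\le\pi\alpha p(\rho/s)^4$. At $w=w^\circ$ we have $v=0$, so $\max_{w'}S(w^\circ,w')\le q+2\epsilon$. For any $w$, monotonicity gives
$$S(w,w^\circ)\ge\tfrac12\mathbb E\bar\varphi_0(|v|)-q-2\epsilon .$$
Since $\bar\varphi_0(t)\ge c\min\{t,1\}$ for $t\ge0$, Lemma A.2 yields
$$\min\{\|\hat w-w^\circ\|_H/s,\,1\}\le C\alpha(q+\epsilon).$$
For small $c_\alpha$ and $\epsilon$, the right side is below $1$. Therefore $\|\hat w-w_1^*\|_H\lesssim s(q+\epsilon)$.

The loss is bounded on $\mathcal W$, so the exceptional event contributes $o(1)$. Letting $T\to\infty$ and then $\epsilon\to0$ gives $\limsup\mathfrak R_T\lesssim s^2q^2\lesssim p^2\rho^8/s^6$. ∎

### B.4 Upper bound in Theorem 3

Write $e_j=\|\tilde w_j-w_1^*\|_H$, $b(\tau)=e^{-s^2\tau^2/2}/(1-p)$ and $c_1=1/(8\sqrt\alpha)$. Fix a small $\epsilon=\epsilon(\alpha)\le c_1/8$. Then fix $\tau_0\ge1$ with $b(\tau_0)\le\epsilon$.

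**Initialization.** Take a finite $(\sqrt\epsilon/\tau_0)$-net of $\mathcal W$. Let $\tilde w_0$ maximize over this net the empirical mean, on the first $\lfloor T/4\rfloor$ samples, of
$$\frac1{1-p}\int_1^2e^{\sigma_1^2\tau_0^2\omega^2/2}\cos\big(\omega\tau_0(y-\langle x,w\rangle)\big)\,d\omega .$$
Its expectation is within $\epsilon$ of $\mathbb E\,k(\tau_0\langle x,w_1^*-w\rangle)$, where $k(v)=\int_1^2\cos(\omega v)\,d\omega$. This function satisfies
$$c\min\{v^2,1\}\le1-k(v)\le2v^2 .$$

With probability $1-e^{-\Omega(T)}$, all empirical means are accurate to within $\epsilon$. Comparing with the net point nearest to $w_1^*$ then gives
$$1-\mathbb E_x\,k(\tau_0\langle x,w_1^*-\tilde w_0\rangle)\le6\epsilon .$$
By Lemma A.2, $\tau_0e_0\le c_1$ if $\epsilon$ is small enough.

**Increasing the frequency.** Let $\tau_*=\sqrt{\vartheta\log T}/s$ and $\tau_j=\min\{2^j\tau_0,\tau_*\}$. In round $j$, use
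$$\psi(r)=\frac{e^{\sigma_1^2\tau_j^2/2}}{(1-p)\tau_j}\sin(\tau_jr).$$
Then $|\Psi-\sin(\tau_ju)/\tau_j|\le b(\tau_j)/\tau_j$. Since $|v-\sin v|\le v^2$, inequality (1) becomes
$$e_{j+1}\le\sqrt\alpha\,\tau_je_j^2+b(\tau_j)/\tau_j+\Xi_j.\tag{2}$$

The definition of $\vartheta$ says that
$$1-\frac{\vartheta\sigma_1^2}{s^2}=\frac{\vartheta a}{a-1}.\tag{3}$$
Every round has $V\lesssim e^{\sigma_1^2\tau_*^2}=T^{\vartheta\sigma_1^2/s^2}$. Hence $V\le n$ for large $T$, and $\mathbb E\,\Xi_j^2\lesssim JT^{-\vartheta}$.

Consider the event that initialization succeeds and $\tau_j\Xi_j\le c_1/8$ for all $j$. By Markov's inequality, its complement has probability $O(J^2\tau_*^2T^{-\vartheta})$. On this event, (2) shows that $\tau_je_j\le c_1$ implies
$$\tau_{j+1}e_{j+1}\le2\Big(\frac{c_1}8+\frac{c_1}8+\frac{c_1}8\Big)\le c_1 .$$
Thus $e_{j+1}\le e_j/8+b(\tau_j)+\Xi_j$ in every round.

The last $\lceil J/2\rceil$ rounds use $\tau_*$, and $b(\tau_*)\lesssim T^{-\vartheta/2}$. Therefore
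$$e_J\lesssim8^{-J/2}+T^{-\vartheta/2}+\sum_j\Xi_j .$$
Off the event, the loss is bounded. Altogether, $\mathbb Ee_J^2\lesssim J^3T^{-\vartheta}$. ∎

## Appendix C: Lower Bound Analysis

### C.1 A linear teacher can imitate an adversary

We first define a *reduced experiment*. Let $\zeta\in\mathbb R^k$ have independent coordinates, uniform on $[-\sqrt3,\sqrt3]$. Let $U$ have conditional law $Q(\cdot\mid\zeta)$. Real labels are $\langle\theta,\zeta\rangle+\sigma_1Z$, and synthetic labels are $U+\sigma_2Z$. The learner sees the shuffled pairs $(\zeta_t,y_t)$.

Call $(\theta,Q)$ *admissible* if $|\theta_i|\le\sqrt{\lambda_i}$ for all $i\le k$ and, for some $\nu>0$,
$$Q(\cdot\mid\zeta)\ge\tfrac12N(0,\nu^2),\qquad\mathbb EU^4\le4\nu^4,\qquad\|U-\langle\theta,\zeta\rangle\|_2\le\rho.\tag{4}$$
Apart from these conditions, $Q$ may depend on $\zeta$ arbitrarily.

**Lemma C.1 (Reduction).** *For every finite admissible family $\mathcal F$ and every $r>0$,*
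$$\mathfrak R_T\ge\frac{r^2}2\Big(\inf_{\hat\theta}\max_{(\theta,Q)\in\mathcal F}\Pr(\|\hat\theta-\theta\|\ge r)-\frac1{10}\Big).$$
*The infimum is over randomized estimators in the reduced experiment. The instances used have $\delta$ supported on the first $k+O(T^2)$ coordinates.*

*Proof.* **Construction.** Let $c_U=\mathbb E[U\zeta]$, and write $U=\langle c_U,\zeta\rangle+\nu'g$ with $\mathbb Eg^2=1$ and $\mathbb E[g\zeta]=0$. The first condition in (4) ensures that we can take $\nu'>0$.

For a unit vector $v\in\mathbb R^d$, define
$$x=H^{1/2}\big(\zeta,\ gv+(I-vv^\top)z,\ z'\big),$$
$$w_1^*=H^{-1/2}(\theta,0,0),\qquad w_2^*=H^{-1/2}(c_U,\nu'v,0).$$
Here $z$ and $z'$ have independent standard Gaussian coordinates. Then $\mathbb E[xx^\top]=H$, $\langle x,w_1^*\rangle=\langle\theta,\zeta\rangle$ and $\langle x,w_2^*\rangle=U$. Assumptions 1 and 3 follow.

**Fourth moments.** Every linear form in $x$ can be written as $\langle X,u\rangle$, where $X$ consists of $\zeta$, $U/\nu$ and independent standard Gaussians. The law of $X$ dominates half the law of $X^\circ$, obtained by replacing $U/\nu$ with an independent standard Gaussian. This domination, and Minkowski's inequality over the three blocks, give
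$$\mathbb E\langle X,u\rangle^4\le36\|u\|^4,\qquad\tfrac12\|u\|^2\le\mathbb E\langle X,u\rangle^2\le6\|u\|^2 .$$
So every linear form has fourth moment at most $144$ times its squared second moment. By Cauchy–Schwarz, the upper inequality of Assumption 2 holds for rank-one $A$.

For the lower inequality, put $B=(uu'^\top+u'u^\top)/2$. The coordinates of $X^\circ$ are independent and centered, with unit variance and $\mathrm{Var}((X_i^\circ)^2)\ge4/5$. Therefore
$$\mathrm{Var}(X^\top BX)\ge\tfrac12\mathrm{Var}(X^{\circ\top}BX^\circ)\ge\tfrac25\|B\|_F^2\ge\tfrac15\|u\|^2\|u'\|^2\ge\tfrac1{180}\,\mathbb E\langle X,u\rangle^2\,\mathbb E\langle X,u'\rangle^2 .$$
This is the lower inequality for rank-one $A$. Both inequalities extend to PSD $A$ by linearity.

**The hidden block is uninformative.** Draw $v$ uniformly from the sphere, once for the whole dataset. Condition on all $(\zeta_t,U_t,y_t)$, and hence on $\mathbf g=(g_1,\dots,g_T)$. Let $G\in\mathbb R^{T\times d}$ have rows $g_tv+(I-vv^\top)z_t$.

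The law of $G$ is invariant under right multiplication by orthogonal matrices. So $G$ can be generated from $GG^\top$ and an independent Haar matrix, by a rule that does not involve $\mathbf g$. Moreover,
$$GG^\top=\mathbf g\mathbf g^\top+W,\qquad W\sim\mathrm{Wishart}_T(d-1,I).$$

Rotate $\mathbb R^T$ so that $\mathbf g$ lies along the last axis. Adding $\mathbf g\mathbf g^\top$ then only shifts $W_{TT}$ by $\|\mathbf g\|^2$. The Schur complement of the leading $(T-1)\times(T-1)$ block of $W$ is $\chi^2_{d-T}$, and it is independent of the entries other than $W_{TT}$ (Muirhead, 1982, Theorem 3.2.10). For $d-T\ge2$, its density is unimodal and bounded by $C/\sqrt{d-T}$. Consequently,
$$\mathrm{TV}\big(\mathrm{Law}(G\mid\mathbf g),\ \mathrm{Law}(G\mid\mathbf g=0)\big)\le\frac{C\|\mathbf g\|^2}{\sqrt{d-T}}.$$
Since $\mathbb E\|\mathbf g\|^2=T$, the average distance is at most $1/10$ for $d=\lceil C'T^2\rceil$.

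Given a learner $\hat w$, we now build a reduced estimator. Draw $G$ as if $\mathbf g=0$, append the Gaussian tail, run the learner, and return the first $k$ coordinates of $H^{1/2}\hat w$. The simulated input is within total variation $1/10$ of the true input averaged over $v$. Also, $\|\hat\theta-\theta\|\le\|\hat w-w_1^*\|_H$, and $w_1^*$ does not depend on $v$. The claim follows from Markov's inequality. ∎

### C.2 Two-point testing with fixed budgets

Equal mixture laws do not immediately give indistinguishable datasets, because the number of samples from each source is fixed. The next lemma handles this.

**Lemma C.2.** *Let $P_1^\pm$ and $P_2^\pm$ be the real and synthetic laws under two hypotheses. Put $\eta=\mathrm{TV}(P_1^+,P_1^-)$. Let $\epsilon$ be the total variation distance between the two mixtures $(1-p)P_1^\pm+pP_2^\pm$. Suppose that, for some $m\in(0,1]$,*
$$P_2^\pm\ge m\,(P_1^+\wedge P_1^-),\qquad\eta+T\epsilon\le c_0\,pm,$$
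*where $c_0$ is a small absolute constant. Then the two shuffled datasets are within total variation $1/2$.*

*Proof.* Let $\eta'=\mathrm{TV}(P_2^+,P_2^-)\le(\eta+\epsilon)/p$ and $\mu=m/2$. There are probability laws $R,B,A^\pm,C^\pm$ such that
$$P_1^\pm=(1-\eta)R+\eta A^\pm,\qquad P_2^\pm=(1-\mu-\eta')B+\mu R+\eta'C^\pm .$$
Call the draws from $A^\pm$ and $C^\pm$ *special*. Let $M'\sim\mathrm{Bin}(M,\mu+\eta')$ count the synthetic draws that do not come from $B$.

The dataset can be generated from $M'$ and the multiset of special draws, without knowing the sign. One adds $M-M'$ draws from $B$, fills up to size $T$ from $R$, and shuffles.

Given $M'$, the two special counts are independent, with laws $\mathrm{Bin}(N,\eta)$ and $\mathrm{Bin}(M',q)$. Here $q=\eta'/(\mu+\eta')\le2c_0$. We use two standard bounds:
$$\mathrm{TV}(\mathrm{Bin}(n,t),\mathrm{Poi}(nt))\le t,\qquad\mathrm{TV}(\mathrm{Poi}(\lambda'),\mathrm{Poi}(\lambda))\le|\lambda'-\lambda|/\sqrt\lambda .$$
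The first is due to Barbour and Hall (1984), and the second follows from Pinsker's inequality. Also, $\mathbb E|M'q-M\eta'|\le\sqrt{qM\eta'}$.

Hence, up to total variation $\eta+q+\sqrt q$, the special draws form a Poisson process independent of $M'$, with intensity $N\eta A^\pm+M\eta'C^\pm$. The difference of the two intensities is $T$ times the difference of the mixtures. The two processes are therefore within total variation $2T\epsilon$.

The total distance is at most $2(\eta+q+\sqrt q)+2T\epsilon$, which is at most $1/2$ for small $c_0$. ∎

### C.3 Lower bounds in Theorems 1 and 2

Choose a scale $\ell$ and an even Schwartz function $K$ as follows.

- If $\sigma_2<\sigma_1$, let $\ell=s$ and $K=\phi_1$.
- If $\sigma_2=\sigma_1$, let $\ell=\min\{\rho,\sigma_1/(2\sqrt{\log T})\}$. Fix $K$ whose Fourier transform equals $1$ on $[-1,1]$.

In both cases, $\ell\le\sigma_1$ and $\sigma_1^2\le\sigma_2^2+\ell^2\le2\sigma_1^2$. Let $K_\ell(u)=K(u/\ell)/\ell$. With $c$ a small absolute constant, set
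$$\kappa=\frac{1-p}p,\qquad\nu=\frac{\min\{\ell,\rho\}}4,\qquad m=\frac{(\nu/\ell)^4}4,\qquad\theta=c\,pm\ell .$$

Take $k=1$, $f=\theta\zeta$ and $h=K_\ell(\cdot-f)-K_\ell(\cdot+f)$. Since $|f|\le\sqrt3\,\theta\le\ell$,
$$\int h=0,\qquad t:=\tfrac12\int|h|\le C\theta/\ell,\qquad\int u^4|h(u)|\,du\le C\theta\ell^3 .$$
In particular, $\kappa t\le m/2$. Pair the target $\pm\theta$ with the probability law
$$Q^\pm(\cdot\mid\zeta)=(1-m)N(0,\nu^2)+(m-\kappa t)N(0,\ell^2)+\kappa\,(\mp h)_+ .$$

**Admissibility.** The first condition in (4) is immediate. The second follows from $\mathbb EU^4\le3\nu^4+4m\ell^4=4\nu^4$. For the third, $\|U\mp f\|_2\le\sqrt2\,\nu+\theta\le3\nu\le\rho$. Finally, $\theta\le1=\sqrt{\lambda_1}$.

**The mixtures are close.** We have $Q^+-Q^-=-\kappa h$. Given $\zeta$, the two mixture densities of $y$ therefore differ by
$$(1-p)\big[\Delta(\cdot-f)-\Delta(\cdot+f)\big],\qquad\Delta=\phi_{\sigma_1}-K_\ell*N(0,\sigma_2^2).$$
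If $\sigma_2<\sigma_1$, then $\Delta=0$.

If $\sigma_2=\sigma_1$, rescale so that $\sigma_1=1$. The Fourier transform of $\Delta'$ vanishes on $|\omega|\le1/\ell$. Both this transform and its derivative are bounded by $C(1+\omega^2)e^{-\omega^2/2}$. Using $\|F\|_1\lesssim\|\hat F\|_2+\|\hat F'\|_2$ and undoing the scaling,
$$\|\Delta'\|_1\lesssim\sigma_1^{-1}e^{-\sigma_1^2/(4\ell^2)}\le\frac1{\sigma_1T}.$$
In both cases, $T\epsilon\lesssim\theta/\sigma_1\le cpm$.

**Conclusion.** We also have $\eta\le\theta/\sigma_1\le cpm$. Conditionally on $\zeta$,
$$P_2^\pm\ge\frac m2N(0,\sigma_2^2+\ell^2)\ge\frac m3N(0,\sigma_1^2)\ge\frac m3\big(N(f,\sigma_1^2)\wedge N(-f,\sigma_1^2)\big).$$
For small $c$, Lemma C.2 applies with $m/3$ in place of $m$. By Le Cam's two-point bound, every reduced estimator errs by at least $\theta$ with probability at least $1/4$ under one of the hypotheses. Lemma C.1 gives
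$$\mathfrak R_T\gtrsim\theta^2\gtrsim p^2\ell^2\min\{1,\rho/\ell\}^8 .$$
Substituting the two choices of $\ell$ proves both lower bounds. ∎

### C.4 Lower bound in Theorem 3

Constants here may depend on all fixed parameters, and $T$ is large. We use the convention $\hat F(\omega)=\int e^{i\omega u}F(u)\,du$. For a large constant $A$ chosen below, set
$$\tau=\frac{\sqrt{\vartheta\log T}}s,\qquad k=\big\lceil(T^\vartheta\log^AT)^{1/(a-1)}\big\rceil,\qquad r^2=k^{1-a}.$$
Thus $r^2$ is of order $T^{-\vartheta}\log^{-A}T$. The targets are $\theta\in\{\pm k^{-a/2}\}^k$, all of norm $r$. Write $f=\langle\theta,\zeta\rangle$.

**Cancelling the low frequencies.** Let $\varpi$ be the probability density proportional to $(1+u^2)^{-3}$. Its fourth moment is $1$. Put $\nu=\min\{\rho,1\}/4$, $m=\nu^4/2$, $\kappa=(1-p)/p$ and
$$Q_0=(1-m)N(0,\nu^2)+m\varpi .$$

Let $\Gamma$ be a smooth even cutoff that equals $1$ on $[-\tau,\tau]$ and vanishes outside $[-\tau-1/\tau,\tau+1/\tau]$. Choose it with $|\Gamma^{(j)}|\lesssim\tau^j$ for $j\le6$. Define a real function $h_f$ by
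$$\hat h_f(\omega)=(e^{i\omega f}-1)\,e^{s^2\omega^2/2}\,\Gamma(\omega).$$
Then $\int h_f=0$. For $|f|\le1$, Fourier inversion gives
$$(1+u^2)^3|h_f(u)|\lesssim\sum_{j\le6}\|\hat h_f^{(j)}\|_1\lesssim|f|\,\tau^Ce^{s^2\tau^2/2}=|f|\,\tau^CT^{\vartheta/2}.$$
For large $A$, this implies $\kappa|h_f|\le m\varpi$ whenever $|f|\le r\log T$.

Let $Q_\theta(\cdot\mid\zeta)=Q_0-\kappa h_f$ when $|f|\le r\log T$, and $Q_\theta(\cdot\mid\zeta)=Q_0$ otherwise. These are probability laws dominating $(1-m)N(0,\nu^2)$. They satisfy $\mathbb EU^4\le3\nu^4+2m=4\nu^4$ and $\|U-f\|_2\le\sqrt2\,\nu+r\le\rho$. So every pair $(\theta,Q_\theta)$ is admissible.

**Information per sample.** Let $P_\theta$ be the mixture law of $(\zeta,y)$, and let $P_0$ be the mixture law for $(0,Q_0)$. Under $P_0$, the conditional density of $y$ is at least $c(1+y^2)^{-3}$.

When $|f|\le r\log T$, the difference $\Delta_f$ of the conditional densities satisfies
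$$\hat\Delta_f(\omega)=(1-p)(e^{i\omega f}-1)\,e^{-\sigma_1^2\omega^2/2}\,(1-\Gamma(\omega)).$$
By Plancherel's theorem, the conditional $\chi^2$ divergence is at most
$$C\int(1+y^2)^3\Delta_f(y)^2\,dy\lesssim\sum_{j\le3}\|\hat\Delta_f^{(j)}\|_2^2\lesssim f^2\tau^Ce^{-\sigma_1^2\tau^2}.$$

When $|f|>r\log T$, the difference is $(1-p)(\phi_{\sigma_1}(\cdot-f)-\phi_{\sigma_1})$. The conditional divergence is then $O(1+f^6)=O(k^3)$. By Hoeffding's inequality, this event has probability at most $2e^{-(\log T)^2/6}$, so it contributes at most $1/T$.

Averaging over $\zeta$ and using (3), we get, for large $A$,
$$T\chi^2(P_\theta\|P_0)\le1+Cr^2\tau^CT^{\vartheta a/(a-1)}\le1+C\tau^C(\log T)^{-A}\,T^{\vartheta/(a-1)}\le\frac k{16}.$$

**Conclusion.** Draw $\theta$ uniformly, and let $E=\{\|\hat\theta-\theta\|<r/2\}$. On $E$, fewer than $k/4$ coordinates of $\hat\theta$ have the wrong sign. If the data are drawn from $P_0^{\otimes T}$ independently of $\theta$, Hoeffding's inequality bounds the probability of $E$ by $e^{-k/8}$.

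By Cauchy–Schwarz, its probability under the i.i.d. protocol is at most
$$\Big(e^{-k/8}\max_\theta\big(1+\chi^2(P_\theta\|P_0)\big)^T\Big)^{1/2}\le e^{-k/32}.$$
By Lemma A.1, its probability under the shuffled protocol is at most $(T+1)e^{-k/32}=o(1)$. Lemma C.1, applied with radius $r/2$, now gives
$$\mathfrak R_T\gtrsim r^2\gtrsim T^{-\vartheta}(\log T)^{-A}.\qquad∎$$
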